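# The Elastic Mean of Smooth Noisy Curves Is Nowhere Monotone: Limits of Shape-Preserving Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase-centered elastic mean is used to read the typical shape of a population of curves, and it has recently been made the basis of causal estimands. We determine what happens to this shape under noise. For curves observed with Gaussian spline noise, however small, the population elastic mean exists but is monotone on no interval and Lipschitz on no interval. This holds even for random cubic polynomials, each of which has at most two turning points. Moreover, nothing cancels in the average: the total rise and the total fall of the mean equal those of the noisy curves in expectation. We deduce that, at every such law, locally uniform root-$n$ estimation and root-$n$ confidence bands are impossible, even in a randomised trial. Curves that fall and then rebound once behave differently. Their shape is preserved, the minimax rate for the elastic treatment effect is exactly $n^{-1/4}$, and inverse-probability weighting with known propensities attains it.

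## 1 Introduction

When the outcome of a treatment is a trajectory, a clinician wants to know whether the response rebounds, how often, and how fast. A pointwise average can hide these features, because patients go through them at different times. The *phase-centered elastic mean* aligns the curves before averaging them (Srivastava et al., 2011). Chabassier, Olivier, Josse and Scornet (2026) define it for a probability law and use it to build shape-preserving treatment effects.

Two questions decide whether such an effect can be reported. Does the mean have the shape of the individual trajectories? How accurately can it be estimated?

The first question has a positive answer when all curves are re-timed, rescaled and shifted copies of one template (Kurtek, Srivastava and Wu, 2011). The theory of Chabassier et al. stays close to this case. As they point out, their registration assumption fails for noisy curves and for mixtures of patterns. Under noise, Fréchet means in quotient spaces are known to be biased (Devilliers et al., 2017; Miolane, Holmes and Pennec, 2017). Closest to our work, Kim, Dasgupta and Srivastava (2023) observe spurious peaks in sample elastic means and propose a penalised remedy, which they validate experimentally. None of these works describes the population mean. One might expect a smooth, slightly inflated template with a few extra bumps.

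The second question is left open by Chabassier et al., who ask for convergence rates and confidence bands. Pointwise effects admit root-$n$ bands (Testa et al., 2026). Known obstructions for Fréchet means come from a degenerate Hessian (Eltzner and Huckemann, 2019) or from nearby non-uniqueness (Hundrieser, Eltzner and Huckemann, 2024). The obstruction found here is different, and it persists when the law of the shapes is known exactly.

**Contributions.**

- **We show that the elastic mean cancels no oscillation.** Its total rise and total fall are the expected total rise and total fall of the curves (Theorem 2(i)). This is an exact formula for the template bias in total variation.
- **We prove that smooth noise destroys its shape.** The mean has infinitely many turning points in every interval, and its slope is unbounded above and below in every interval (Theorem 2(ii)–(iii)).
- **We rule out root-$n$ confidence bands.** The obstruction is present at every law of our Gaussian model (Theorem 4).
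- **We find the minimax rate for drop-and-rebound outcomes.** In this class the shape is preserved, and the optimal rate is $n^{-1/4}$ (Theorem 5).

## 2 Background: the elastic mean of a law

Curves are absolutely continuous real functions on $[0,1]$. The total rise and total fall of a curve $z$ are $V^\pm(z)=\int(\dot z)_\pm$, and $V=V^++V^-$. Its square-root slope function (SRSF) is $q_z=\operatorname{sign}(\dot z)\sqrt{|\dot z|}$.

A *warp* is a non-decreasing absolutely continuous surjection $\gamma$. It acts by $(q,\gamma)=(q\circ\gamma)\sqrt{\dot\gamma}$. The elastic distance is $d(p,q)=\inf_\gamma\|p-(q,\gamma)\|$, where $\|\cdot\|$ is the $L^2$ norm. A *shape* is a class of SRSFs at distance zero from one another (Bruveris, 2016).

For a random curve $Z\sim P$, the construction of Chabassier et al. has three steps.

1. *Mean shape.* Choose a minimiser $p$ of $\mathbb E\,d^2(p,q_Z)$, represented so that $p\ne0$ almost everywhere.
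2. *Mean warp.* Choose measurably a warp $\gamma_Z$ attaining $d(p,q_Z)$, and put $\psi_Z=\sqrt{\dot\gamma_Z}$. Let $\bar\psi$ minimise $\mathbb E\arccos^2\langle\psi,\psi_Z\rangle$ over non-negative unit vectors, and put $\bar\gamma=\int_0^\cdot\bar\psi^2$.
3. *Averaging.* Put $\tilde\mu=\mathbb E[Z\circ\gamma_Z]$ and $\mu=\tilde\mu\circ\bar\gamma^{-1}$.

We call any output an *elastic mean* of $P$. Uniqueness is not assumed. The populational effect is $\tau_{\rm pop}=\mu(Y^{(1)})-\mu(Y^{(0)})$, where $Y^{(0)},Y^{(1)}$ are the potential outcomes. The local effect $\tau_{\rm loc}$ is the elastic mean of $\Delta_{\rm loc}$, the difference between a treated and a control outcome drawn independently at a common covariate value.

A curve is *piecewise monotone* if $\dot z\neq0$ almost everywhere and $[0,1]$ splits into finitely many maximal intervals of monotonicity. These *pieces* have heights $h_1,\dots,h_k>0$ and alternating signs $\epsilon_1,\dots,\epsilon_k$. The shape of such a curve is its list of signed heights (Lahiri, Robinson and Klassen, 2015).

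## 3 The shape of the elastic mean

### 3.1 Assumptions

All three assumptions concern the data, and none concerns the registrations. We write $|\cdot|$ for Lebesgue measure.

**Assumption 1 (Simple curves).** For some constant $K$, the curve $Z$ is almost surely piecewise monotone with at most $K$ pieces, and $\mathbb E[|Z(0)|+V(Z)]<\infty$.

**Assumption 2 (Small reversals can occur anywhere).** Let $\epsilon$ be a sign, $\eta>0$, and $\mathcal U\subset(0,1)$ a Borel set with $|\mathcal U|>0$. With positive probability, $Z$ has exactly three pieces, with signs $(\epsilon,-\epsilon,\epsilon)$, and
$$\frac{h_1}{h_1+h_3}\in\mathcal U,\qquad h_2\le\eta\,(h_1+h_3).$$

**Assumption 3 (Small slopes and small pieces are rare).** There is $C$ such that, for all $t>0$,
$$\mathbb E\,\big|\{|\dot Z|<t\}\big|\le Ct,\qquad \mathbb E\,\#\{1<i<k:\ h_i\le t\}\le Ct^{2/3}.$$

We say that $P$ *has phase variation* if $Z-Z(0)$ is not almost surely a function of the shape of $Z$.

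**Proposition 1 (Gaussian noise).** *Let $\mathcal V$ be the space of polynomials, or of $C^2$ splines with fixed knots, of degree at most $r$, where $r\ge3$. Let*
$$Z=(G+\sigma\xi)\circ\phi,\qquad\sigma>0 .$$
*Here $\xi$ is Gaussian in $\mathcal V$, and $\xi-\xi(0)$ is non-degenerate in $\mathcal V_0=\{v\in\mathcal V:v(0)=0\}$. The signal $G$ is an integrable element of $\mathcal V$. The random warp $\phi$ has speed between two positive constants, and $(G,\phi)$ is independent of $\xi$. Then Assumptions 1–3 hold and the law has phase variation.*

The simplest example is $Z(t)=t+\sigma(\xi_1t+\xi_2t^2+\xi_3t^3)$ with independent standard normal coefficients. Gaussian measurement errors passed through a full-rank linear spline smoother give another, so such pre-smoothing does not lead out of the model.

### 3.2 The main theorem

**Theorem 2.** *Under Assumptions 1 and 2, an elastic mean exists, and every elastic mean $\mu$ has the following properties.*

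*(i) (No cancellation.) $V^+(\mu)=\mathbb E\,V^+(Z)$ and $V^-(\mu)=\mathbb E\,V^-(Z)$.*

*(ii) (Nowhere monotone.) The curve $\mu$ is monotone on no interval. The same holds for the curve whose SRSF is the Step-1 mean $p$.*

*(iii) (Nowhere Lipschitz.) If Assumption 3 also holds, then on every interval*
$$\operatorname{ess\,sup}\dot\mu=+\infty,\qquad\operatorname{ess\,inf}\dot\mu=-\infty .$$

*Outline of the proof.* Registration assigns each piece of a curve to an interval of the mean shape. Inserting a dip of depth $y$ into the mean shape costs $y$, and earns about $\sqrt y$ from each otherwise unmatched falling piece nearby. At the optimum no piece is therefore left unmatched, and no curve moves against the mean. This gives (i).

A small reversal cannot travel far to find a match, because its displacement has a quadratic cost. The mean shape must thus offer reversals everywhere, which gives (ii).

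For (iii), we show that on a set of positive measure the dips of the mean shape are sustained by very short pieces. If the slope of $\mu$ were bounded below, the mean shape would fall by only $O(r^4)$ within distance $r$ of most points of that set. This is too little to match the small reversals.

Existence is proved by relaxation. The full proof is in Appendices B–G.

**Remark 3.** The bound $K$ is used only for existence and for (iii). Whenever Step 1 has a solution, (i) and (ii) hold if the number of pieces is merely finite, and (i) does not need Assumption 2. Indeed, Lemmas A.2–A.4 do not use $K$, and their proofs compare a genuine shape only with genuine shapes.

### 3.3 Consequences for the causal estimands

Suppose each potential outcome is a signal in $\mathcal V$ plus Gaussian noise as in Proposition 1, independent of the signals and covariates. Then $\Delta_{\rm loc}$ has the same form. Hence $\tau_{\rm loc}$ is nowhere monotone and has total variation $\mathbb E\,V(\Delta_{\rm loc})$, whether or not the treatment has an effect.

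If the treated law satisfies Assumptions 1–3 and the control mean is Lipschitz, then (iii) holds for $\tau_{\rm pop}$. In both cases the number of rebounds of the estimand is infinite. So is its steepest downward slope, the "drop speed" used as a shape metric by Chabassier et al.

## 4 Estimation

### 4.1 No root-$n$ inference under noise

To define a single functional $\mu(P)$, we break any ties using shapes alone. That is, the choice of $p$ depends only on the law of the shapes, and the registered curve $Z\circ\gamma_Z-Z(0)$ depends only on $p$ and the shape of $Z$. Appendix B shows that such choices are possible.

**Theorem 4.** *Let $P$ satisfy Assumptions 1–3 and have phase variation. There are laws $P_n$, with the same law of shapes as $P$, such that*
$$\sqrt n\,\Big\|\frac{dP_n}{dP}-1\Big\|_\infty\to0,\qquad\sqrt n\,r_n\to\infty,\quad\text{where } r_n=\|\mu(P_n)-\mu(P)\|_\infty .$$
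*Consequently, given $n$ independent curves:*

*(i) every estimator has uniform error at least $r_n/2$ with probability at least $\frac12-o(1)$, under $P$ or under $P_n$;*

*(ii) every simultaneous band with asymptotic coverage at least $1-\alpha$ under both $P$ and $P_n$ has maximal width at least $r_n$, with $P$-probability at least $1-2\alpha-o(1)$.*

Taking $P$ as the treated law and fixing the control law gives the same conclusions for $\tau_{\rm pop}$ in a randomised trial. The proof is in Appendix H.

### 4.2 The minimax rate for drop-and-rebound outcomes

Let $\mathcal D$ be the class of laws on curves with $Z(0)=0$ and $0<|\dot Z|\le1$ almost everywhere, that first fall by $a\ge\frac14$ and then rise by $b\ge0$. Rebounding and non-rebounding patients may be mixed in any proportion.

Assume that the observed curve is $Y=Y^{(A)}$, that each potential outcome is independent of the treatment $A$ given the covariates $X$, and that the propensities $e_j(X)=\mathbb P(A=j\mid X)\ge c_e>0$ are known. Let $\hat\tau_n$ be the estimator of Chabassier et al. It is the difference of the elastic means of the two arms, with weights $\mathbf 1_{A_i=j}/e_j(X_i)$ normalised to sum to one. An empty arm contributes zero.

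**Theorem 5.**

*(i) Every law in $\mathcal D$ has a unique elastic mean. It falls by $\mathbb Ea$ and then rises by $\mathbb Eb$.*

*(ii) If both potential-outcome laws lie in $\mathcal D$, then $\mathbb E\|\hat\tau_n-\tau_{\rm pop}\|_\infty\le Cn^{-1/4}$, where $C$ depends only on $c_e$. Hence $\hat\tau_n\pm C\alpha^{-1}n^{-1/4}$ is a simultaneous band of level $1-\alpha$ for every $n$.*

*(iii) There is $c>0$ such that, for large $n$, every estimator has worst-case expected uniform error at least $cn^{-1/4}$ over this class, even in a trial with $e_1=\frac12$.*

The exponent has a simple origin. A rebound carried by a fraction $\varrho$ of the patients can appear in the mean with height of order $\varrho$ and duration of order $\varrho^2$. Its timing is known only to within $n^{-1/2}$, and the two scales meet at $\varrho=n^{-1/4}$. The proof is in Appendix I.

## 5 Discussion and conclusion

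The elastic mean preserves a common pattern with one turning point. With two turning points per curve, it can already have infinitely many in every interval. This does not contradict the theorems of Chabassier et al., whose assumptions exclude these laws. It shows that their interpretation does not extend to noisy outcomes. It also shows that the time grid and the slope bounds used in software act as a regularisation, and should be reported as part of the estimand.

Several questions remain open. We do not quantify the size of the individual spurious rebounds, which may be very small when the noise is small. Theorem 4 excludes the parametric rate but does not identify the exact rate in the Gaussian model. Theorem 5 assumes known propensities. Finally, we do not address uniqueness of the mean shape outside $\mathcal D$.

---

# Annex: proofs

## A A toolbox of standard facts

The letters $c,C$ denote positive constants that may change from line to line. The ball $B(s,r)$ is the interval $(s-r,s+r)$ intersected with the domain.

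**(T1) Differentiation of measures.** For finite measures $\nu,\Lambda$ on $\mathbb R$, the ratio $\Lambda(B(s,r))/\nu(B(s,r))$ has a finite limit as $r\to0$, for $\nu$-almost every $s$. The limit is zero if $\Lambda\perp\nu$ (Mattila, 1995, Ch. 2). Taking $\Lambda$ to be Lebesgue measure shows that, for $\nu$-almost every $s$, there are arbitrarily small $r$ with $\nu(B(s,2r))\le4\nu(B(s,r))$.

**(T2) Measurable selection.** A function that is measurable in one variable, and continuous in a second variable ranging over a compact metric space, has a measurable maximiser (Aliprantis and Border, 2006, Thm. 18.19).

**(T3) Monotone changes of variables.** The chain rule and the substitution formula hold for warps. A warp with almost everywhere positive derivative has an absolutely continuous inverse (Leoni, 2017, Ch. 3).

**(T4) Two-point bound.** If two laws of the data are at total variation distance $\delta$ and their parameters are at distance $r$, then every estimator errs by at least $r/2$ with probability at least $(1-\delta)/2$ under one of them. For $n$ independent observations, $4\delta^2\le(1+\chi^2)^n-1$, where $\chi^2$ is the one-observation divergence (Tsybakov, 2009, Ch. 2).

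**(T5)** If $u=\sin^2\theta$ and $u'=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$, then
$$\sqrt{uu'}+\sqrt{(1-u)(1-u')}=\cos(\theta-\theta')\le1-\tfrac12(u-u')^2 .$$

## B Registration as a partition problem

A *profile* $F=(F^+,F^-)$ is a pair of finite atomless measures on a compact interval, called up mass and down mass. Their totals are $L^\pm$, and $L=L^++L^-$. The definitions below are invariant under reparametrisation by cumulative mass. So, unless stated otherwise, $F^++F^-$ is Lebesgue measure on $[0,L]$.

The profile is *pure* if $F^+$ and $F^-$ are carried by complementary sets $A^+$ and $A^-$. Pure profiles are exactly the shapes, since $p=\mathbf 1_{A^+}-\mathbf 1_{A^-}$ is the SRSF of the unit-speed representative. General profiles are a relaxation in the sense of Young (1969).

We use the unit-speed representative, so warps map $[0,L]$ onto $[0,1]$. Any other nowhere-zero representative composes all the $\gamma_Z$ and $\bar\gamma$ with one invertible warp and leaves $\mu$ unchanged, as in Chabassier et al.

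A *partition* for a curve $z$ with $k$ pieces is a sequence $0=s_0\le\dots\le s_k=L$. Put $\Pi_i=[s_{i-1},s_i]$ and $x_i=F^{\epsilon_i}(\Pi_i)$. The *score* of the partition is $\sum_i\sqrt{h_ix_i}$, and $S(F,z)$ is the maximal score. By (T2), an optimal partition can be chosen as a measurable function of the shape of $z$.

The Cauchy–Schwarz inequality gives two facts. First,
$$\sqrt{V^\pm(z)L^\pm}\le S(F,z)\le\sqrt{V(z)L}. \tag{1}$$
For the lower bound, share the mass of one sign among the pieces of that sign in proportion to their heights. Second, scores are *superadditive*: if $z$ and $F$ are each cut into the same number of consecutive parts, then $S(F,z)$ is at least the sum of the maximal scores of the corresponding parts.

The next lemma is a form of the matching calculus of Robinson (2012) and Lahiri, Robinson and Klassen (2015).

**Lemma A.1.** *If $F$ is pure, then $d^2(p,q_z)=L+V(z)-2S(F,z)$. An optimal partition with all $x_i>0$ defines an optimal warp through*
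$$(q_z,\gamma)=\epsilon_i\,w_i\,\mathbf 1_{A^{\epsilon_i}}\ \text{ on }\Pi_i,\qquad w_i=\sqrt{h_i/x_i}. \tag{2}$$
*Every optimal warp induces an optimal partition, and it satisfies (2) if all $x_i>0$.*

*Proof.* By (T3), the functions $(q_z,\gamma)$ are exactly those that have weak sign $\epsilon_i$ and squared norm $h_i$ on consecutive intervals $\Pi_i$. On $\Pi_i$, the inner product with $p$ is at most $\sqrt{h_ix_i}$. If $x_i>0$, equality holds exactly for (2). If $x_i=0$, the bound is approached by concentrating the function on a short subinterval. Partitions with degenerate intervals are limits of partitions without them. ∎

Step 1 therefore maximises
$$Q(F)=2\,\mathbb E\,S(F,Z)-L$$
over pure profiles. Call $F$ *optimal* if it maximises $Q$ over all profiles.

Optimal profiles exist. By (1), $\sup Q>0$, and $L$ is bounded on $\{Q\ge0\}$. After rescaling to $[0,1]$, the distribution functions of these profiles are equi-Lipschitz. Under their uniform convergence $S(\cdot,z)$ is continuous, and so is $Q$ by dominated convergence. The Arzelà–Ascoli theorem gives a maximiser.

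## C First properties of an optimal profile

In Appendices C–G, Assumptions 1 and 2 hold, $F$ is optimal, and $(\Pi_i)$ is any measurable choice of optimal partition for $Z$.

**Lemma A.2 (Every piece is matched).** *Almost surely, all $x_i>0$.*

*Proof.* Otherwise there is an index $i$ that is, with positive probability, the first one with $x_i=0$. By symmetry take $\epsilon_i=-$. We insert into $F$ an interval carrying down mass $y$ only. This raises $L$ by $y$ and lowers no score.

Suppose that, with positive probability, piece $i$ is the first or the last piece. Insert the interval at the corresponding end and give it to that piece. The expected score rises by at least $c\sqrt y$, so $Q$ increases for small $y$.

Otherwise let $x>0$ be the up mass of $\Pi_{i-1}\cup\Pi_i\cup\Pi_{i+1}$. These three pieces score at most $\sqrt{(h_{i-1}+h_{i+1})x}$. This value is attained by dividing the up mass in the ratio $h_{i-1}:h_{i+1}$. Let $u_Z$ be the value of $F^+[0,s]$ at the dividing point $s$. Changing this value by $\delta$ costs $O(\delta^2)$. Restrict to an event of positive probability on which this bound is uniform and $h_i\ge c$.

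For each small $\delta$ there is a $u$ such that, with probability at least $c\delta$, this event occurs and $|u_Z-u|\le\delta$. Insert the mass $y=\delta^3$ at a point $s$ with $F^+[0,s]=u$. On that event, give it to piece $i$. Then $Q$ rises by at least
$$c\delta\,(c\delta^{3/2}-C\delta^2)-\delta^3,$$
which is positive for small $\delta$. This contradicts optimality. ∎

We call $w_i=\sqrt{h_i/x_i}$ the *level* of piece $i$, and put
$$W^\pm(s)=\mathbb E\sum_{i:\,\epsilon_i=\pm}w_i\,\mathbf 1\{s_{i-1}<s<s_i\}.$$

**Lemma A.3 (Stationarity).** *Take any measurable random partition with all masses $x_i>0$. Let $S'$ be its score and $W'^\pm$ the corresponding functions. Then*
$$\sum_\pm\int(W'^\pm-1)^2\,dF^\pm\le2\,\mathbb E\,[S(F,Z)-S'] . \tag{3}$$
*In particular $W^\pm=1$ holds $F^\pm$-almost everywhere. Moreover $W^\pm\le1$ everywhere.*

*Proof.* Put $N=\sum_\pm\int(W'^\pm)^2dF^\pm$, which is at most $\mathbb EV(Z)$ by Jensen's inequality. The profile $dF'^\pm=(W'^\pm)^2dF^\pm$ has total mass $N$. For the given partition, the Cauchy–Schwarz inequality yields
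$$\sqrt{h_iF'^{\epsilon_i}(\Pi_i)}\ge w_i\int_{\Pi_i}W'^{\epsilon_i}\,dF^{\epsilon_i}.$$
Summing and taking expectations gives $\mathbb ES(F',Z)\ge N$. Hence $N\le Q(F')\le2\,\mathbb ES(F,Z)-L$. The left side of (3) equals $N-2\,\mathbb ES'+L$, so (3) follows.

For the last claim, insert down mass $y$ at $s$ and give it to the piece covering $s$. Optimality gives
$$2\,\mathbb E\sum_{\epsilon_i=-}\sqrt{h_i}\,\big(\sqrt{x_i+y}-\sqrt{x_i}\big)\mathbf 1\{s_{i-1}<s<s_i\}\le y .$$
Divide by $y$ and apply Fatou's lemma. The other sign is symmetric. ∎

The identity $W^\pm=1$ corresponds to the stationarity lemma of Chabassier et al.

**Lemma A.4 (Small reversals stay in place).** *Let $z$ have signs $(+,-,+)$, and put $U=h_1/(h_1+h_3)$. For each endpoint $s$ of $\Pi_2$,*
$$\Big(\frac{F^+[0,s]}{L^+}-U\Big)^2\le2\sqrt{\frac{h_2\,x_2}{(h_1+h_3)L^+}} . \tag{4}$$
*Consequently, every open interval $I\subset[0,L]$ contains with positive probability the whole interval $\Pi_i$ of an interior piece of either prescribed sign. In particular $F^\pm(I)>0$.*

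*Proof.* Lemma A.2 and Assumption 2 give $L^\pm>0$. Let $u\le u'$ be the values of $F^+[0,s]/L^+$ at the two endpoints. By (1),
$$\sqrt{(h_1+h_3)L^+}\,\Big[1-\sqrt{Uu}-\sqrt{(1-U)(1-u')}\Big]\le\sqrt{h_2x_2}.$$
The bracket does not increase if $u'$ is replaced by $u$, or $u$ by $u'$. Now (T5) gives (4).

At least one of $F^\pm(I)$ is positive, say $F^+(I)$. By Assumption 2, with positive probability $U$ lies in the middle third of the range of $F^+[0,\cdot]/L^+$ on $I$, while $h_2/(h_1+h_3)$ is as small as we wish. Since $x_2\le L$, (4) forces $\Pi_2\subset I$. Then $F^-(I)>0$ by Lemma A.2, and the argument can be repeated with the signs exchanged. ∎

## D Two bounds on the levels

For an interval $J$, the *portion* $z_J$ of a curve consists of the pieces that overlap $J$, with heights $w_i^2F^{\epsilon_i}(\Pi_i\cap J)$. Write $v^\pm(J)$ for its total rise and fall. Its *gain* is
$$g(J)=\sum_iw_i\,F^{\epsilon_i}(\Pi_i\cap J).$$
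The gain is additive over adjacent intervals, and it is positive by Lemma A.4. Superadditivity and the optimality of the partition give $g(J)=S(F|_J,z_J)$. Hence, by (1),
$$g(J)^2\ge v^\pm(J)\,F^\pm(J). \tag{5}$$

Call a point $s$ *mixed* if, for some $c_0>0$, we have $F^\pm(B(s,t))\ge c_0t$ for all $0<t\le L$.

**Lemma A.5.** *Let $s$ be mixed. There is $C$, depending only on $c_0,K,L$, such that almost surely, for all $t\le L$ and all $i$,*
$$g(B(s,t))\le C\sqrt{V(Z)}\;t,\qquad w_i\,|\Pi_i\cap B(s,t)|\le C\sqrt{V(Z)}\;t .$$

*Proof.* *Step A (the gain).* Write $g$ and $v=v^++v^-$ for the values on $B(s,t)$. By (5), $v\le2g^2/(c_0t)$. The pieces with $w_i>4g/(c_0t)$ therefore contribute at most $g/2$ to $g$. Those with $w_i<g/(8t)$ contribute at most $g/4$. Some level lies between these two thresholds, so
$$g(B(s,t))/t\in\bigcup_i\,[\,c_0w_i/4,\ 8w_i\,].$$
The left side is continuous in $t$. Its range is thus an interval covered by at most $K$ intervals whose endpoints have ratio $32/c_0$. It is therefore at most $(32/c_0)^K$ times its value at $t=L$, which is at most $\sqrt{V/L}$.

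*Step B (the levels).* Take $\epsilon_i=-$ and $J=B(s,t)$, with $|\Pi_i\cap J|>0$. Since $w_iF^-(\Pi_i\cap J)\le g(J)$, only $w_iF^+(\Pi_i\cap J)$ needs a bound. This quantity equals $R(\Pi_i\cap J)$, where
$$R(I)=v^-(I)F^+(I)/g(I).$$
Enlarge $I=\Pi_i\cap J$ to $J$ by adjoining the neighbouring intervals $\Pi_j\cap J$ one at a time. We claim that each step divides $R$ by at most $3$.

Let the added portion have height $h$, mass $x$ of its own sign, and gain $g'=\sqrt{hx}$. Write $g=g(I)$. The claim is clear if $g'\le g$. Otherwise $(g+g')^2-g'^2\le3gg'$, and we apply (5) to the enlarged interval.

- For a rising piece, (5) gives $hF^+(I)\le3gg'$, that is, $x/g'\ge F^+(I)/(3g)$. So $F^+/g$ is divided by at most $3$.
- For a falling piece, (5) gives $xv^-(I)\le3gg'$, that is, $h/g'\ge v^-(I)/(3g)$. So $v^-/g$ is divided by at most $3$.

In each case the remaining factor of $R$ does not decrease, which proves the claim. Using (5) once more,
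$$w_iF^+(\Pi_i\cap J)\le3^KR(J)\le3^Kg(J)\,F^+(J)/F^-(J)\le Cg(J).\qquad∎$$

We record the positions of peaks and troughs in two finite measures:
$$\Lambda^\wedge(E)=\mathbb E\big[\sqrt{V(Z)}\ \#\{i<k:\ \epsilon_i=+,\ s_i\in E\}\big],$$
and $\Lambda^\vee$, defined in the same way with $\epsilon_i=-$.

## E Existence: optimal profiles are pure

**Proposition A.6.** *Every optimal profile is pure. Hence Step 1 has a solution, and its solutions are exactly the optimal profiles.*

*Proof.* Suppose $F$ is not pure. By (T1), there is an interior Lebesgue point $s$ of the densities of $F^\pm$, with values $\alpha^\pm>0$, at which $(\Lambda^\wedge+\Lambda^\vee)(J_\delta)=O(\delta)$. Here $J_\delta=B(s,\delta)$. The point $s$ is mixed.

For $J=J_\delta$, put $a=v^+(J)F^+(J)$ and $b=v^-(J)F^-(J)$. For a profile $H$ with the same two total masses as $F|_J$, put
$$X(H)=S(H,Z_J)-\max(\sqrt a,\sqrt b).$$
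This is non-negative by (1). Write $X_\delta=X(F|_J)$ and $\Phi(\delta)=\mathbb EX_\delta$. Replacing $F|_J$ by $H$ cannot increase $Q$, so superadditivity gives
$$\mathbb E\,X(H)\le\Phi(\delta). \tag{6}$$
Also $X_\delta\le g(J)$, and $X_\delta=0$ unless some $s_i$ lies in $J$. By Lemma A.5,
$$\Phi(\delta)=O(\delta^2). \tag{7}$$

*Step A (nearly monotone portions contribute little).* Rescale the two measures on $J$ to have mass one, and rescale the heights inversely. Scores are unchanged, and $a,b$ become the total rise and fall. Consider curves with $b\le a$.

Let $H_N$ consist of up mass one, interrupted at the cumulative values $\sin^2(l\pi/2N)$, $0\le l\le N$, by intervals of down mass $1/(N+1)$. Match the largest falling piece to the nearest such interval, in the angle of (T5). This gives
$$X(H_N)\ge\sqrt{b/(2KN)}-\sqrt a/N^2 .$$
If $8^{-j-1}<b/a\le8^{-j}$ and $N=4K2^j$, the right side is at least $c\sqrt a\,4^{-j}\ge c\,2^jb/\sqrt a$. Apply (6) to each of these profiles and sum over $j$:
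$$\mathbb E\big[b/\sqrt a\,;\ b\le\varepsilon a\big]\le C\varepsilon^{1/3}\,\Phi(\delta). \tag{8}$$
These profiles and their mirror images also show that $\Phi(\delta)>0$, because $ab>0$ with positive probability by Lemma A.4.

Let $D$ be the gain of the falling pieces in $J$, and $y$ the up mass of their intervals. The rising pieces gain at most $\sqrt{a(1-y)}$, and the total gain is at least $\sqrt a$. Hence $X_\delta\le D$ and $y\le2D/\sqrt a$.

Let $\lambda=(F^--2F^+)_+$ on $J$, after the rescaling. Its total mass $\ell$ tends to zero with $\delta$, because $s$ is a Lebesgue point. Let $b_i$ be the heights of the falling pieces of the portion, and put $D_\lambda=\sum_i\sqrt{b_i\lambda(\Pi_i)}$. Then
$$D\le\sqrt{2by}+D_\lambda\le D/2+2b/\sqrt a+D_\lambda .$$
If $\ell>0$, use the same partition for $H=(F^+,\lambda/\ell)$. This gives $X(H)\ge D_\lambda/\sqrt\ell-D$. For $\ell\le1/16$ we obtain
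$$X_\delta\le D\le8b/\sqrt a+4\sqrt\ell\,X(H),$$
where the last term is absent if $\ell=0$.

Combine this with (6), (8) and the symmetric bounds for $a\le b$. Call a curve *balanced* if $\varepsilon<b/a<1/\varepsilon$. For a fixed small $\varepsilon$ and all small $\delta$, we get
$$\mathbb E[X_\delta;\ \text{balanced}]\ge\Phi(\delta)/2. \tag{9}$$

*Step B (an inequality for staircases).* Consider a monotone path from $(0,0)$ to $(\frac12,\frac12)$ made of at most $K$ axis-parallel segments. We claim that at some point $(x,y)$ of the path,
$$\max\Big\{\sqrt x+\sqrt{\tfrac12-y},\ \sqrt y+\sqrt{\tfrac12-x}\Big\}\ge1+c_K,\qquad c_K>0. \tag{10}$$
Where the path meets $x+y=\frac12$, the left side exceeds $1$ unless $x=y=\frac14$. In that case it exceeds $1$ just afterwards, since only one coordinate increases. The set of such paths is compact, so the excess is uniform.

*Step C (balanced curves gain from sorting).* Return to the original scale. Fix $R\ge4K/\varepsilon$, and then a large $T$. Below, $o(1)$ refers to $\delta\to0$ and is uniform over curves.

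Define the *weight* of a portion $z'$ as $m(z')=\alpha^+V^+(z')+\alpha^-V^-(z')$. On subintervals of $J_{T\delta}$, the measures $F^\pm$ differ from $\alpha^\pm|\cdot|$ by $o(\delta)$. So, for an interval $I\subset J_{T\delta}$ and a portion with at most $K$ pieces,
$$S(F|_I,z')=\sqrt{m(z')|I|}+o(1)\sqrt{m(z')\delta}. \tag{11}$$

Define $\omega$ by $m(Z_{J_{T\delta}})=2T\delta\omega^2$. Split $J_{T\delta}$ into $J_\delta$ and its two flanks. Since gains add, (11) says that the Cauchy–Schwarz inequality is nearly an equality for these three parts. Each part $I$ therefore carries weight $\omega^2(|I|+o(\delta))$. In particular $X_\delta\le g(J_\delta)\le3\omega\delta$.

For a balanced curve, $Z_{J_\delta}$ has a rising piece and a falling piece, each of weight at least $\varepsilon\omega^2\delta/(2K)\ge2\omega^2\delta/R$. Slide a sub-portion of weight $2\omega^2\delta/R$ from one to the other. At some position its weight is equally split between rise and fall. Call this sub-portion $z'$.

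Form two profiles from $F$ by sorting the mass in $J_{\delta/R}$, with all the up mass first or all the down mass first. By (10), $z'$ scores at least $(1+c_K-o(1))\,2\omega\delta/R$ against one of the two sorted blocks.

The parts of $Z_{J_{T\delta}}$ before and after $z'$ have weights $\omega^2\delta(T'\pm t)$, where $T'=T-1/R$ and $|t|\le2$. By (11), against the two components of $J_{T\delta}\setminus J_{\delta/R}$ they score $\omega\delta(2T'-O(1/T)-o(1))$ in total. The original gain on $J_{T\delta}$ was $\omega\delta(2T+o(1))$. For $T$ large and $\delta$ small, one of the two sorted profiles thus raises the score of the curve by at least
$$c_K\,\omega\delta/R\ge c_KX_\delta/(3R).$$

*Step D (conclusion).* Each sorted profile lowers the score of any curve by at most $X_{\delta/R}$, and neither increases $Q$. Adding the two resulting inequalities and using (9) gives
$$\Phi(\delta)\le(12R/c_K)\,\Phi(\delta/R)$$
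for all small $\delta$. Choose $R$ with $12/c_K\le\sqrt R$. Then $\Phi(\delta R^{-j})\ge R^{-3j/2}\Phi(\delta)>0$ for all $j$, which contradicts (7). ∎

## F The mean warp, and proof of Theorem 2(i)–(ii)

**Lemma A.7.** *For any law of non-negative unit vectors $\psi_Z$, the Step-2 minimiser exists and is unique. It satisfies*
$$\bar\psi=v/\|v\|,\qquad v=\mathbb E[k_Z\psi_Z],\qquad k_Z=\theta_Z/\sin\theta_Z\in[1,\pi/2],$$
*where $\theta_Z=\arccos\langle\bar\psi,\psi_Z\rangle$. Let $\bar\psi'$ be the minimiser for another finite non-zero measure $P'$, and put $v'=\int k_z\psi_z\,dP'$, with $k_z$ still computed at $\bar\psi$. Then*
$$\|\bar\psi'-\bar\psi\|\le2\|v'-v\|/\|v\|. \tag{12}$$

*Proof.* On $[0,1]$, the function $\arccos^2$ has derivative $-2\theta/\sin\theta$ at $\cos\theta$. It is therefore convex and strictly decreasing. The objective is then convex and continuous on the weakly compact set $\{\psi\ge0,\ \|\psi\|\le1\}$, and it attains its minimum there.

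The minimum is below the value at $0$, as one sees by testing $\mathbb E\psi_Z$. Scaling up a minimiser would thus strictly improve it, so every minimiser has norm one. A convex set of unit vectors is a single point. The first-order condition says that $\bar\psi$ maximises $\langle v,\cdot\rangle$, which gives the formula.

With $\Delta=\bar\psi'-\bar\psi$, convexity of the objective for $P'$ gives
$$0\ge-2\langle v',\Delta\rangle=\|v\|\,\|\Delta\|^2-2\langle v'-v,\Delta\rangle .$$
This implies (12). ∎

This is a variance-inequality argument of the kind used by Ahidar-Coutrix, Le Gouic and Paris (2020).

*Proof of existence and of (i)–(ii).* Step 1 has a solution by Proposition A.6. Let $F$ be any solution. By Lemmas A.1 and A.2, optimal warps exist, and every measurable choice satisfies (2) almost surely. Put $w_Z=|(q_Z,\gamma_Z)|$. Lemma A.3 and Fubini's theorem give, almost everywhere,
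$$\mathbb E\,w_Z=1,\qquad\dot{\tilde\mu}=\pm\,\mathbb E\,w_Z^2\ \text{ on }A^\pm . \tag{13}$$
In particular $\mathbb E\psi_Z>0$ almost everywhere. By Lemma A.7 and (T3), $\bar\gamma$ has an absolutely continuous inverse, so $\mu$ is well defined. Finally,
$$V^\pm(\mu)=\int_{A^\pm}\mathbb E\,w_Z^2=\mathbb E\,V^\pm(Z),$$
which is (i). By Lemma A.4, both $A^+$ and $A^-$ meet every interval in positive measure. With (13), this gives (ii). ∎

## G Proof of Theorem 2(iii)

**Lemma A.8.** *Every open interval $I\subset[0,L]$ contains a set of positive measure on which $W^-<1$.*

*Proof.* For $s\in(0,L)$, write $D_s(t)=F^+[0,s+t]-F^+[0,s]$. Call $s$ a *peak point* if $D_s(t)\le\alpha t+Ct^2$ for all admissible $t$, with some $\alpha\in(0,1)$ and some $C$. Call it a *trough point* if instead $D_s(t)\ge\alpha t-Ct^2$. Both sets are Borel, and their points are mixed.

If $\epsilon_i=+$ and $i<k$, moving $s_i$ by a small $t$ changes the score by
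$$\tfrac12(w_i+w_{i+1})\big(D_{s_i}(t)-\alpha t\big)+O(t^2),\qquad\alpha=\frac{w_{i+1}}{w_i+w_{i+1}}. \tag{14}$$
So $\Lambda^\wedge$ is carried by peak points, and likewise $\Lambda^\vee$ by trough points.

Let $\Sigma$ be the set of points of both kinds. Using both signs of $t$ shows that at such a point all admissible values of $\alpha$ coincide, and $|D_s(t)-\alpha t|\le Ct^2$. Since $F$ is pure, $|\Sigma|=0$.

*Step A ($\Lambda^\wedge\perp\Lambda^\vee$).* It suffices to show that $\Lambda^\wedge(\Sigma)=0$. If not, there are an index $i$ and an event of positive probability on which $\epsilon_i=+$ and $s_i\in\Sigma$. We may assume that on this event $h_i,h_{i+1},x_i,x_{i+1}\in[c,C]$, and that the quadratic bound at $s_i$ is uniform. Let $\nu$ be the law of $s_i$ restricted to the event.

Take a short interval $J=(s-\delta,s)$ with $\nu(J)>0$. For the curves in the event with $s_i\in J$, move $s_i$ to $s+\delta$. By (14), the expected score drops by at most $C\delta^2\nu(J)$.

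On $(s,s+\delta)$ these curves were falling and are now rising. So $W'^+\ge1+c\nu(J)$ holds $F^+$-almost everywhere on this interval, whose up mass is at least $c\delta$. Inequality (3) gives $c\delta\,\nu(J)^2\le C\delta^2\nu(J)$, that is, $\nu(J)\le C\delta$. Thus $\nu$ is absolutely continuous, which is impossible since $|\Sigma|=0$.

*Step B.* By Lemma A.4, there are an index $i$ and an event of positive probability on which $\epsilon_i=+$, $s_i\in I$, $w_{i+1}\ge c$ and $|\Pi_{i+1}|\ge c$. Let $\nu$ now be the law of $s_i$ restricted to this event. By Step A, $\nu\perp\Lambda^\vee$. By (T1), there are a mixed point $s^*\in I$ and a sequence $\delta\to0$ along which
$$\Lambda^\vee(B(s^*,2\delta))=o\big(\nu(B(s^*,\delta))\big). \tag{15}$$

Suppose that $W^-=1$ almost everywhere on $I$. Take $s\in(s^*-2\delta,s^*-\delta)$ with $W^-(s)=1$. The falling pieces that start in $B(s^*,\delta)$ contribute at least $c\,\nu(B(s^*,\delta))$ to $W^-(s^*+\delta)$, which is at most $1$. So the falling pieces that cover both $s$ and $s^*+\delta$ contribute at most $1-c\,\nu(B(s^*,\delta))$ to $W^-(s)$.

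The rest of $W^-(s)$ comes from falling pieces that end in $B(s^*,2\delta)$. Integrate over $s$ and apply Lemma A.5:
$$c\delta\,\nu(B(s^*,\delta))\le\mathbb E\sum_{\epsilon_j=-,\ s_j\in B(s^*,2\delta)}w_j\,|\Pi_j\cap B(s^*,2\delta)|\le C\delta\,\Lambda^\vee(B(s^*,2\delta)).$$
This contradicts (15). ∎

*Proof of (iii).* By symmetry, it suffices to exclude that $\dot\mu$ is essentially bounded below on $\bar\gamma(I)$, where $I$ is an open interval with closure in $(0,L)$. Suppose that it is.

*Step A (a moment bound).* We have $w_Z^2=|\dot Z\circ\gamma_Z|\,\psi_Z^2$. Hence, for $t>0$,
$$\psi_Z\le t^{-1/2}w_Z+\psi_Z\mathbf 1\{|\dot Z\circ\gamma_Z|<t\}.$$
Let $E\subset A^-\cap I$ be a Borel set. By (13), Lemma A.7, (T3) and Assumption 3,
$$\int_E\mathbb Ew_Z^2\le C\int_E\bar\psi^2\le C\int_E(\mathbb E\psi_Z)^2\le C\big(|E|/t+t\big).$$
Choosing $t=|E|^{1/2}$ gives
$$\int_E\mathbb E\,w_Z^2\le C_1|E|^{1/2}. \tag{16}$$

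*Step B (long pieces do not suffice).* For an open interval $J$, let $\kappa(J)=\mathbb E\sum_{\epsilon_i=-}w_i\mathbf 1\{J\subset\Pi_i\}$. A piece of length greater than $4r$ that meets $B(s,r)$ covers $(s-2r,s-r)$ or $(s+r,s+2r)$. The expected sum of the levels of such falling pieces is therefore at most
$$\kappa((s-2r,s-r))+\kappa((s+r,s+2r))-\kappa(B(s,2r)).$$
Each of the first two terms is at most the average of $W^-$ on its interval. The last term increases to $W^-(s)$ as $r\downarrow0$. At a Lebesgue point of $W^-$, the upper limit is thus at most $W^-(s)$.

By Lemma A.8, there are $\eta,r_0>0$ and a compact set $\mathcal A\subset I$ of positive measure such that
$$\mathbb E\sum_{\epsilon_i=-}w_i\,\mathbf 1\{\Pi_i\cap B(s,r)\ne\emptyset,\ |\Pi_i|>4r\}\le1-2\eta\qquad(s\in\mathcal A,\ r\le r_0). \tag{17}$$

*Step C (improving an exponent).* Say that an exponent $\beta$ is *valid* if $F^-(B(s,r))=O(r^\beta)$ for almost every $s\in\mathcal A$. The exponent $1$ is valid. We claim that if $\beta'$ is valid, so is every $\beta<(13+4\beta')/7$.

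By a countable decomposition, it suffices to work on a subset of $\mathcal A$ where the bound for $\beta'$ is uniform. For small $r$, let $\mathcal A_r$ consist of the points $s$ of this subset with $F^-(B(s,r))>r^\beta$. Choose a maximal disjoint family of balls of radius $r$ centred in $\mathcal A_r$. If there are $N$ of them, then $|\mathcal A_r|\le4rN$. Assume $N\ge1$.

In each ball choose a subset of $A^-$ of measure $r^\beta$, and let $E$ be the union of these subsets. By Lemma A.3,
$$Nr^\beta=|E|=\mathbb E\sum_{\epsilon_i=-}w_i\,|E\cap\Pi_i| .$$
Put $M=C_1\eta^{-1}|E|^{-1/2}$, and split the sum into three groups.

- Pieces longer than $4r$ contribute at most $(1-2\eta)|E|$, by (17).
- Pieces with $w_i>M$ contribute at most $\eta|E|$, by (16).
- Each remaining piece that meets $E$ meets at most four balls, so it contributes at most $4Mr^\beta$. It lies within $5r$ of a centre. It is therefore an interior piece, of height $h_i=w_i^2x_i\le CM^2r^{\beta'}$.

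Assumption 3 bounds the expected number of pieces in the last group. We obtain
$$N\le CM\,(M^2r^{\beta'})^{2/3}=C\,(Nr^\beta)^{-7/6}\,r^{2\beta'/3},$$
that is, $(Nr)^{13}\le Cr^{13+4\beta'-7\beta}$. So $|\mathcal A_r|$ is summable along $r=2^{-j}$, and the Borel–Cantelli lemma proves the claim.

The iteration converges to $13/3$. In particular, the exponent $4$ is valid.

*Step D (contradiction).* There is now a compact set $\mathcal A'\subset\mathcal A$ of positive measure on which $F^-(B(s,r))\le Cr^4$ for all $r$. The density of $F^-$ vanishes on it, so
$$\mathcal U=\{F^+[0,s]/L^+:\ s\in\mathcal A'\}$$
has positive measure. Also, the up mass between $s\in\mathcal A'$ and any other point $s'$ is at least $c|s-s'|$.

Consider a curve with signs $(+,-,+)$ and $h_1/(h_1+h_3)=F^+[0,s]/L^+$, where $s\in\mathcal A'$. Let $\rho$ be the larger distance from $s$ to an endpoint of $\Pi_2$. Almost surely $0<x_2\le C\rho^4$, so (4) gives
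$$0<c\rho^2\le C\rho^2\sqrt{h_2/(h_1+h_3)} .$$
Thus $h_2/(h_1+h_3)$ is bounded below for almost all such curves. This contradicts Assumption 2. ∎

## H Proof of Theorem 4

*Step A (perturbing the timing only).* Let $U_Z=k_Z(\psi_Z-\cos\theta_Z\,\bar\psi)$, the Riemannian logarithm of $\psi_Z$ at $\bar\psi$. It determines $\gamma_Z$. The shape of $Z$ and the warp $\gamma_Z$ together determine $Z-Z(0)$. Phase variation therefore implies that $U_Z$ is not a function of the shape. For a suitable $e\in L^2$, the variable
$$\varphi=\big\langle e,\ U_Z-\mathbb E[U_Z\mid\text{shape}]\big\rangle$$
is not almost surely zero and satisfies $|\varphi|\le1$.

Put $dP_h=(1+h\varphi)\,dP$ for small $h>0$. Since $\mathbb E[\varphi\mid\text{shape}]=0$, the law of the shapes is unchanged. So $p$ and the registrations are unchanged, and $\tilde\mu$ changes only by the constant $h\,\mathbb E[\varphi Z(0)]$.

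*Step B (the mean warp moves at first order).* By Lemma A.7, the Step-2 minimiser $\bar\psi_h$ for $P_h$ is a critical point on the unit sphere, and it tends to $\bar\psi$ as $h\to0$.

At distance $\theta$ on the sphere, half the squared distance has Hessian eigenvalues $1$ and $\theta\cot\theta$. The Hessian $\mathcal H$ of half the Step-2 objective at $\bar\psi$ is therefore at least $\mathbb E[\theta_Z\cot\theta_Z]$ times the identity. This number is positive, because $\bar\psi>0$ almost everywhere forces $\theta_Z<\pi/2$. The implicit function theorem gives, in $L^2$,
$$\bar\psi_h=\bar\psi+h\chi+o(h),\qquad\chi=\mathcal H^{-1}\mathbb E[\varphi U_Z].$$
Here $\chi\ne0$, since $\langle e,\mathbb E[\varphi U_Z]\rangle=\mathbb E\varphi^2>0$. Hence $\bar\gamma_h=\bar\gamma+h\zeta+o(h)$ uniformly, where $\zeta=2\int_0^\cdot\bar\psi\chi$ is continuous and not identically zero.

*Step C (the mean moves faster).* Evaluate both means at the time $\bar\gamma_h(s)$. If $\mu=\mu(P)$ is differentiable at $\bar\gamma(s)$, then
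$$\liminf_{h\downarrow0}\frac{\|\mu(P_h)-\mu(P)\|_\infty}{h}\ge|\dot\mu(\bar\gamma(s))\,\zeta(s)|-\mathbb E|Z(0)| .$$
Let $s$ range over an interval on which $|\zeta|\ge c$. By Theorem 2(iii), the left side is infinite.

We can therefore choose $h_n=o(n^{-1/2})$ with $\sqrt n\,\|\mu(P_{h_n})-\mu(P)\|_\infty\to\infty$. Take $P_n=P_{h_n}$. The one-observation $\chi^2$-divergence is at most $h_n^2$, so the total variation distance between the two sample laws tends to zero. Claim (i) is (T4). For (ii), under $P$ the band contains both means with probability at least $1-2\alpha-o(1)$. ∎

## I Proof of Theorem 5

*(i).* For every profile, $S(F,Z)\le\sqrt{aL^-}+\sqrt{bL^+}$. Hence $Q(F)\le(\mathbb E\sqrt a)^2+(\mathbb E\sqrt b)^2$. Equality holds exactly when $L^-=(\mathbb E\sqrt a)^2$, $L^+=(\mathbb E\sqrt b)^2$, and all the down mass precedes all the up mass.

Parametrise the fall by $[0,1]$ and the rise by $[1,2]$. By Lemma A.1, $Z\circ\gamma_Z$ is affine on each of these intervals, with values $0,-a,b-a$ at $0,1,2$. In particular $\gamma_Z$ does not depend on the law. If $b=0$ almost surely, all warps are constant on $[1,2]$, and this interval plays no role. Lemma A.7 now gives (i), with $\mu\circ\bar\gamma=\tilde\mu$.

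*(ii).* Since $|\dot Z|\le1$, we have $\psi_Z\ge\sqrt a\ge\frac12$ on $[0,1]$, and $\psi_Z\ge\sqrt b\ge b$ on $[1,2]$. Lemma A.7 gives $\|v\|\ge\frac12$ and $\bar\psi\ge\frac2\pi\mathbb E\psi_Z$. So $|\dot\mu|\le C$ on the fall. On the rise, whose height is $\mathbb Eb$, we have $|\dot\mu|\le C/\mathbb Eb$. Therefore, uniformly over $\mathcal D$,
$$|\mu(t)-\mu(t')|\le C|t-t'|^{1/2}.$$

Fix an arm $j$. Let $P'=n^{-1}\sum_i\mathbf 1_{A_i=j}\,e_j(X_i)^{-1}\delta_{Y_i}$, and mark the estimated objects by a prime. Integrals against $P'$ are unbiased for expectations under the law of $Y^{(j)}$, and they are averages of bounded independent terms. Hence $\mathbb E\|v'-v\|\le Cn^{-1/2}$. By (12),
$$\|\bar\gamma'-\bar\gamma\|_\infty\le2\|\bar\psi'-\bar\psi\|\le8\|v'-v\| .$$

The curve $\tilde\mu'$ is determined by the normalised weighted means of $a$ and $b$. For $f\in\{a,b\}$, the error of this mean is at most $|\int(f-\mathbb Ef)\,dP'|+|1-\int dP'|$. Its expectation is at most $Cn^{-1/2}$. Finally, evaluating at the times $\bar\gamma'(s)$ gives
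$$\|\mu'-\mu\|_\infty\le\|\tilde\mu'-\tilde\mu\|_\infty+C\|\bar\gamma'-\bar\gamma\|_\infty^{1/2}.$$
Take expectations, noting that the arm is empty with probability at most $(1-c_e)^n$, and add the two arms. The band follows from Markov's inequality.

*(iii).* Fix the control law. For small $\varrho>0$, the treated law is carried by three curves with three linear segments each. The first segment falls by $\frac14$, and the other two each rise by $b/2$.

| Durations of the segments | $b$ | Probability |
|---|---|---|
| $(\frac12,\ \varrho^2,\ \frac12-\varrho^2)$ | $2\varrho^2$ | $(1-\varrho)(1-\vartheta)$ |
| $(\frac14,\ \varrho^2,\ \frac34-\varrho^2)$ | $2\varrho^2$ | $(1-\varrho)\vartheta$ |
| $(\frac12,\ \frac14,\ \frac14)$ | $\frac12$ | $\varrho$ |

This law lies in $\mathcal D$. Each $\psi_Z$ is constant on $[0,1]$, $[1,\frac32]$ and $[\frac32,2]$. In the corresponding orthonormal basis, its coordinates are the square roots of the durations. By Lemma A.7, $\bar\psi$ lies in the same three-dimensional space. By the Hessian bound of Appendix H and the implicit function theorem, it extends to a smooth function of $(\vartheta,\varrho)$ near $(\frac12,0)$.

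At $\varrho=0$, the mean moves with constant speed in $\vartheta$ along the arc joining the first two points. There $\bar\psi_2=0$ and $\partial_\vartheta\bar\psi_1^2\ne0$. So, near $(\frac12,0)$, the nadir time $\bar\psi_1^2$ has $\vartheta$-derivative at least $c$ in absolute value. After the nadir, the mean rises by $\mathbb Eb/2\ge\varrho/4$ within the time $\bar\psi_2^2\le C\varrho^2$, and it keeps rising.

Compare $\vartheta=\frac12$ with $\vartheta=\frac12+\frac1{10}n^{-1/2}$, and take $\varrho=c'n^{-1/4}$ with $c'$ small. At the later of the two nadir times, one mean equals $-\frac14$ and the other is at least $-\frac14+\varrho/4$. The one-observation $\chi^2$-divergence is at most $1/(25n)$. Now apply (T4). ∎

## J Proof of Proposition 1

Write $Y=G+\sigma\xi$. The curves $Y$ and $Z$ have the same shape, and $Y-Y(0)$ has an everywhere positive density on $\mathcal V_0$. The Gaussian noise splits as $\dot Y=\zeta+H$, where $\zeta$ is a non-degenerate real Gaussian variable independent of the function $H$.

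*Assumptions 1 and 3.* The variables $\dot Y(t)$ have uniformly bounded densities. This gives the slope bound for $Y$, and hence for $Z$. In particular $\dot Z\ne0$ almost everywhere. The number of pieces is bounded on $\mathcal V$, and the moments in Assumption 1 are finite.

The function $\dot H$ is Lipschitz with an integrable constant $M$. On an interior piece of height $h$, the derivative $\dot Y$ vanishes at both ends. So $|\dot Y|$ reaches its maximum $y$ at a point $t_0$ where $\dot H(t_0)=0$. Then $|\dot Y(t_0+u)|\ge y-Mu^2/2$, and integration gives $y\le CM^{1/3}h^{2/3}$.

An interior piece of height at most $t$ thus forces $-\zeta$ to lie within $CM^{1/3}t^{2/3}$ of a critical value of $H$. Since $H$ is piecewise polynomial, its number of critical values is bounded. Conditioning on $H$ gives the second bound of Assumption 3.

*Assumption 2.* By symmetry take $\epsilon=+$. Let $\mathcal O\subset\mathcal V_0$ consist of the curves whose derivative is positive at both ends and has exactly two zeros, both simple, and for which $h_2<\eta(h_1+h_3)$. This set is open, and $U=h_1/(h_1+h_3)$ is locally Lipschitz on it.

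Choose $[u_1,u_2]\subset(0,1)$ that meets $\mathcal U$ in positive measure. Let $v_s\in\mathcal V_0$ be the cubic with derivative $(t-s)^2-\delta$. As $\delta\to0$, $U(v_s)$ tends to $s^3/(s^3+(1-s)^3)$. So, for a suitable compact interval of values of $s$ and a small $\delta>0$, the path $v_s$ lies in $\mathcal O$, and $U$ runs along it from below $u_1$ to above $u_2$.

The same holds for the path $v_s+v$, for every small $v\in\mathcal V_0$. Lipschitz maps send null sets to null sets, so $\{s:U(v_s+v)\in\mathcal U\}$ has positive measure for each such $v$. By Fubini's theorem, $\mathcal O\cap U^{-1}(\mathcal U)$ has positive Lebesgue measure in $\mathcal V_0$, and hence positive probability.

*Phase variation.* With positive probability $Z$ is increasing, and its shape is then determined by $Y(1)-Y(0)$. Given this number and $(G,\phi)$, the curve $Y-Y(0)$ still has an atomless law, because $\dim\mathcal V_0\ge3$. ∎
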